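# Sharp Thresholds for the Consistency of a Hybrid Classifier Based on Boxes and Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony and Ratsaby bounded the generalization error of a classifier that labels points of $[0,1]^n$ by their nearest box, and proposed learning by minimizing the bound. Their guarantee allows this rule twice the Bayes error in the limit. We show that the factor 2 can be replaced by 1, for all distributions, if and only if $n\le 2$. Multiplying the penalty by a positive constant does not move this threshold. We also find the critical level of label noise. The rule is consistent in every dimension if the noise is everywhere below $1/(1+e^{1/4})$, while for each noise rate strictly between this value and $1/2$ it is inconsistent for some distribution in sufficiently high dimension.

## 1 Introduction

In this paper we study the limiting error of a learning rule proposed in (Anthony and Ratsaby 2012); see also (Anthony and Ratsaby 2014). Their classifiers combine the boxes used in the logical analysis of data with a nearest-neighbor rule. Their analysis ends with a guarantee for the algorithm that minimizes their error bound over all widths, cutpoints and boxes. As the sample size $m$ grows, this guarantee is at most $2L^*+o(1)$, where $L^*$ is the Bayes error.

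Our aim is to find how far the guarantee can be improved. For $n\le2$, the error converges to $L^*$ for every distribution. For $n\ge3$, we construct a single distribution on which it stays bounded away from $L^*$ for all large $m$, although the Bayes classifier is constant. Such overfitting cannot occur if the label noise is everywhere below $1/(1+e^{1/4})=0.4378\ldots$. It does occur at every higher rate below $1/2$, in sufficiently high dimension and along a subsequence of sample sizes. Over all dimensions and distributions, the supremum of the limit superior of the excess error lies between $1/65$ and $1/32$. Our examples are singular with respect to Lebesgue measure.

We begin with earlier work on rules of this kind, and then define the rule. Next we give conditions for consistency, and finally we construct examples showing that these conditions are sharp.

## 2 Model selection using linear penalties

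The rule adds to the number of margin errors a fixed multiple of a description length. It is therefore a relative of the minimum description length (MDL) principle, whose tendency to overfit unions of intervals was studied in (Kearns et al. 1997).

The closest earlier work is (Grünwald and Langford 2004), where MDL is shown to be inconsistent at all large sample sizes on a fixed distribution. The authors indicate that versions of their example survive a linear criterion or a constant rescaling of the penalty. Each of their classifiers reads one of infinitely many binary features. The exact worst-case limiting error of weighted two-part MDL is found in (Zhu and Srebro 2025), and PAC-Bayesian rules are treated in (Zhu, Ohannessian, and Srebro 2026).

In such worst-case results, the classifiers are designed together with the distribution. Here the classifiers and the penalty are prescribed, the dimension does not grow with $m$, and our examples use only independent label noise. The penalty charges at least $\ln B$ for each of $B$ distinct boxes. To overfit, a box must therefore record on the order of $\ln m$ bits about the labels. To reach the exact noise threshold, it must record asymptotically all the information for which it is charged.

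We achieve this by routing boxes through a butterfly network whose cells are indexed by pairs of prefixes. This indexing comes from the $\epsilon$-net lower bounds of (Pach and Tardos 2013). A related construction gives VC-dimension lower bounds for unions in dimension at least four (Csikós, Kupavskii, and Mustafa 2018). Within a cell, our high-dimensional example uses independent binary features, as Grünwald and Langford do, and the random coding argument of rate-distortion theory (Shannon 1959). In the plane we count partitions by means of crossing-free graphs on a few selected points, a device also used in (Ge, Shu, and Xu 2026).

## 3 A learning rule based on boxes and distance

### 3.1 Definition of the rule

We give $X=[0,1]^n$ the max-norm and use labels $\pm1$. Let $\mathbf k=(K_1,\dots,K_n)\in\mathbb N^n$ and $B\in\mathbb N$. A member of $F(\mathbf k,B)$ is specified by $K_j$ cutpoints in each dimension $j$ and at most $B$ labeled open boxes, whose end-points are cutpoints, 0 or 1. The unions $S_+$ and $S_-$ of the positive and negative boxes are nonempty and disjoint. The corresponding function is
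$$f(x)=\tfrac12\left(\operatorname{dist}(x,S_-)-\operatorname{dist}(x,S_+)\right),$$
and the classifier is $\operatorname{sgn}f$, where $\operatorname{sgn}0=1$.

Examples $(x_i,y_i)$ are drawn independently from a Borel probability measure $P$, and $\mathbf z$ consists of the first $m$ of them. For $g:X\to\{-1,0,1\}$, let $\mathrm{er}_P(g)$ and $\mathrm{er}_{\mathbf z}(g)$ be the probability and the sample frequency of $g(x)\ne y$. We write $\mathrm{er}_P(f)$ for $\mathrm{er}_P(\operatorname{sgn}f)$, and $\mathrm{er}^\gamma_{\mathbf z}(f)$ for the sample frequency of *margin errors*, $yf(x)<\gamma$. The *noise* at $x$ is $\eta(x)=\min_yP(y\mid x)$, so that $L^*=\mathbb E\,\eta(x)$.

A *candidate* is a tuple $(f,\gamma,\mathbf k,B)$ with $f\in F(\mathbf k,B)$ and $\gamma\in(0,1)$. Its *complexity* is
$$C=\ln\frac{12}{\gamma}+\sum_{j=1}^nK_j\ln\frac{24}{\gamma}+2B+2B\sum_{j=1}^n\ln(K_j+2).$$
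Fix $\lambda>0$ and put
$$J=\mathrm{er}^\gamma_{\mathbf z}(f)+\frac{\lambda C}{m}.$$
The error bound in Theorem 4.4 of (Anthony and Ratsaby 2012) is $2J+(8/m)\ln(1/\delta)$ with $\lambda=4$. Their rule therefore minimizes $J$ for $\lambda=4$.

We treat every $\lambda>0$, and write
$$t=\frac1\lambda,\qquad \eta_\lambda=\frac1{1+e^t}.$$
Let $J_m$ be the infimum of $J$, and let $f_m$ come from any candidate with $J\le J_m+1/m$. Our results hold for all such choices. The rule is *consistent* for $P$ if $\mathrm{er}_P(f_m)\to L^*$ almost surely.

We use the standard inequalities of Hoeffding, McDiarmid, and Vapnik and Chervonenkis; see (Devroye, Györfi, and Lugosi 1996).

### 3.2 Approximation and covering

**Lemma 3.1** *Almost surely, $\limsup J_m\le L^*$.*

**Proof:** Let $g^*$ be a Bayes classifier, altered on a null set if necessary so that it takes both values. Choose nonempty compact sets $A_\pm\subseteq\{g^*=\pm1\}$ of total probability at least $1-\epsilon$, and let $3\gamma$ be their distance apart. In a grid of mesh less than $\gamma$, let $S_\pm$ consist of the open cubes whose closures meet $A_\pm$. Then $\pm f\ge\gamma$ on $A_\pm$. For this fixed candidate, $J$ converges almost surely to a limit at most $L^*+\epsilon$. □

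The next lemma is a weighted form of Anthony and Ratsaby's covering argument.

**Lemma 3.2** *There is a countable indexed family of functions $g:X\to\{-1,0,1\}$, with weights $\pi(g)$ summing to at most 1, such that every candidate has a 'proxy' $g$ in the family with $\pi(g)\ge e^{-C}$ and*
$$yf(x)\ge\gamma\ \Longrightarrow\ g(x)=y\ \Longrightarrow\ \operatorname{sgn}f(x)=y .$$

**Proof:** Let $N$ be the power of 2 with $1/\gamma<N\le2/\gamma$. Round each cutpoint to the nearest multiple of $1/N$. The resulting closed, possibly degenerate, boxes define a function $\tilde f$ with $|f-\tilde f|\le1/(2N)$. Put $g=\operatorname{sgn}\tilde f$ where $|\tilde f|>1/(2N)$, and $g=0$ elsewhere. Both implications follow.

For given $N,\mathbf k,B$, at most $(N+1)^{\sum K_j}\prod_j(K_j+2)^{2B}$ functions arise. Give each the weight
$$N^{-1}(12N)^{-\sum K_j}e^{-2B}\prod_j(K_j+2)^{-2B}\ \ge\ e^{-C}.$$
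The total weight is at most $\sum_{N,\mathbf k,B}N^{-1}8^{-\sum K_j}e^{-2B}<1$. □

We write $g_m$ for the proxy of the chosen candidate. Suppose that $U_m(g)$ are random variables with $\mathbb E\,e^{U_m(g)}\le1$. By Markov's inequality, a union bound and the Borel–Cantelli lemma, almost surely $U_m(g)\le\ln(m^2/\pi(g))$ for all large $m$ and all $g$. In particular, with $C$ the complexity of the chosen candidate,
$$U_m(g_m)\le C+2\ln m.\tag{1}$$

## 4 Conditions for consistency

### 4.1 Bounds that hold in every dimension

**Theorem 4.1** *For every $n$, $\lambda$ and $P$, almost surely*
$$\limsup_{m\to\infty}\mathrm{er}_P(f_m)\le L^*+\frac1{8\lambda}.$$
*If $\eta(x)<\eta_\lambda$ for almost every $x$, then the rule is consistent for $P$.*

**Proof:** By Hoeffding's lemma, (1) applies to
$$U_m(g)=tm(\mathrm{er}_P(g)-\mathrm{er}_{\mathbf z}(g))-mt^2/8.$$
Hence $\mathrm{er}_P(f_m)\le\mathrm{er}_P(g_m)\le J_m+t/8+o(1)$, and Lemma 3.1 gives the first claim.

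For the second, the hypothesis says that $\kappa(x)=1-\eta(x)e^t-(1-\eta(x))e^{-t}$ is positive almost everywhere. Let $g^*$ be a Bayes classifier and $Z=\mathbb I[g(x)\ne y]-\mathbb I[g^*(x)\ne y]$. Considering the three values of $g(x)$ gives
$$\mathbb E(e^{-tZ}\mid x)\le1-\kappa(x)\,\mathbb I[g(x)\ne g^*(x)].$$
So (1) applies to $U_m(g)=m\,\mathbb E(\kappa\,\mathbb I[g\ne g^*])-t\sum_iZ_i$, and yields
$$\mathbb E_x(\kappa\,\mathbb I[g_m\ne g^*])\le t(J_m-\mathrm{er}_{\mathbf z}(g^*))+o(1).$$
By Lemma 3.1 the left side tends to 0. Since $\kappa>0$, we have $P(g_m\ne g^*)\to0$, and consistency follows. □

### 4.2 The line and the plane

Counting parameters would bound the number of labelings of $m$ points by $m^{O(B)}$. This is not enough, since the rule can afford on the order of $m/\ln m$ boxes.

**Lemma 4.2** *There is an absolute constant $c_0$ such that, for $B\le m$, the classifiers with at most $B$ boxes induce at most $(em/B)^{c_0B}$ labelings of any set $A$ of $m$ points in $[0,1]^2$.*

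**Proof:** We first replace boxes by segments. Shrink every box on every side by the same small amount. At a point outside $S_+\cup S_-$ both distances increase equally, and a point of $A$ inside a box stays inside. So the labeling of $A$ is unchanged, and the two unions now have disjoint closures.

Next replace each box by its boundary. Outside the boxes the distances do not change. A point inside a box is strictly nearer to that box's boundary than to the opposite union. Thus $A$ is labeled by comparing distances to two unions $T_+,T_-$ of axis-parallel segments, with at most $4B$ segments and $4B$ corners in all.

The distance to a segment is attained at the foot of the perpendicular or at an end-point. So each $\operatorname{dist}(x,T_\pm)$ is the minimum of eight functions, namely
$$\min\{a-x_1:\ \{a\}\times I\text{ is a side},\ x_1\le a,\ x_2\in I\},$$
$$\min\{a-x_1:\ (a,b)\text{ is a corner},\ |x_2-b|\le a-x_1\},$$
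and their analogues in the other three directions. An empty minimum is $\infty$.

Consider one of the two displayed functions. List its $r\le4B$ terms in increasing order of $a$, and let $E_i$ be the region where term $i$ is available. The function equals term $i$ on $E_i\setminus\bigcup_{j<i}E_j$. We have $E_i=\{u\le u_i,\ v\in I_i\}$ for an interval $I_i$, using coordinates $(u,v)=(x_1,x_2)$ for sides and $(x_1+x_2,x_1-x_2)$ for corners. Hence $\bigcup_{j<i}E_j=\{u\le\theta(v)\}$ for a step function $\theta$, initially $-\infty$.

Adding $E_i$ overwrites $\theta$ with the constant $u_i$ on a single interval. For sides this is because the $u_i$ are nondecreasing, and for corners because $\theta$ is monotone. The new region consists of at most one rectangle for each step wholly or partly overwritten. (A rectangle here is any product of two intervals.) At most two steps are partly overwritten. If $w_i$ are wholly overwritten, the number of steps grows by at most $2-w_i$, so $\sum w_i\le2r$. The set where the function is finite therefore splits into at most $4r\le16B$ disjoint rectangles, on each of which the function is a constant minus $x_1$.

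We count the possible families of traces of these rectangles on $A$. From each nonempty trace select at most four points attaining the extreme values of $u$ and $v$, and join them by a path in lexicographic order. This gives a crossing-free straight-line graph on at most $64B$ points of $A$. The bounding rectangles of its components recover the traces.

A set of $N$ points in general position supports at most $10^{13N}$ crossing-free straight-line graphs (Ajtai et al. 1982). A small perturbation of $A$ into general position keeps all our graphs crossing-free. So the number of families is at most
$$\sum_{N\le64B}\binom mN10^{13N}\le(em/B)^{O(B)}.$$

Finally, fix the families for all sixteen functions. At most $256B$ real constants remain. The label of each point is decided by the signs of at most 64 affine functions of these constants. The resulting hyperplane arrangement has at most $\sum_{i\le256B}2^i\binom{64m}{i}\le(em/B)^{O(B)}$ faces. □

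**Theorem 4.3** *If $n\le2$, then for every $\lambda>0$ the rule is consistent for every $P$.*

**Proof:** Suppose $f_m$ uses $B'$ distinct boxes. Since $B'\le B$ and $B'\le\prod_j(K_j+2)^2$, we have $B'\ln B'\le C$. For large $m$, comparison with any fixed candidate gives $J\le2$, so $C\le2m/\lambda$. Hence $B'=O(m/\ln m)$.

By Lemma 4.2, the classifiers with this many boxes induce $e^{o(m)}$ labelings of any $2m$ points. (For $n=1$, multiply each interval by $(0,1)$.) The Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma now give, almost surely,
$$\mathrm{er}_P(f_m)\le\mathrm{er}_{\mathbf z}(\operatorname{sgn}f_m)+o(1)\le J_m+o(1).$$
Lemma 3.1 completes the proof. □

## 5 Distributions on which the rule overfits

### 5.1 From sample fit to true error

Throughout this section, $y$ is independent of $x$ and $P(y=1)=\eta<1/2$. Thus $L^*=\eta$ and
$$\mathrm{er}_P(f)=\eta+(1-2\eta)\,P(\operatorname{sgn}f=1).$$

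The *profit* of a candidate on a sample is the number of positive labels, minus the number of margin errors, minus $\lambda C$. If $|f|\ge\gamma$ on the sample, the profit is
$$\sum_{i:\,f(x_i)>0}y_i-\lambda C.\tag{2}$$
Let $W$ be the supremum of the profits. Let $V_m$ be $1/m$ times the expectation of $W$ when the sample size is Poisson with mean $m$. Put
$$\Phi_\eta(\beta)=\eta\ln(1-\beta+\beta e^t)+(1-\eta)\ln(1-\beta+\beta e^{-t}).$$
The next lemma shows that a profitable candidate forces the chosen one to have excess error.

**Lemma 5.1** *Almost surely, there are $\beta_m\in[0,1]$ with*
$$\mathrm{er}_P(f_m)\ge\eta+(1-2\eta)\beta_m,\qquad\Phi_\eta(\beta_m)\ge tV_m-o(1).$$

**Proof:** Let $\hat\eta$ be the proportion of positive labels in $\mathbf z$, so that $W(\mathbf z)=m(\hat\eta-J_m)$. Adding or deleting an example changes $W$ by at most 1. Hence $|\mathbb EW(\mathbf z)-mV_m|\le\sqrt m$, and McDiarmid's inequality gives $\hat\eta-J_m=V_m+o(1)$ almost surely.

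Let $\beta(g)=P(g=1)$ and $\beta_m=\beta(g_m)$. The first inequality follows from Lemma 3.2. Conditioning on the labels shows that
$$U_m(g)=t\sum_iy_i\,\mathbb I[g(x_i)=1]-m\,\Phi_{\hat\eta}(\beta(g))$$
has $\mathbb E\,e^{U_m(g)}=1$. The sum here is at least $m(\hat\eta-\mathrm{er}_{\mathbf z}(g))$. So (1) gives $\Phi_{\hat\eta}(\beta_m)\ge t(\hat\eta-J_m)-o(1)$. Finally, $\Phi_{\hat\eta}\to\Phi_\eta$ uniformly, almost surely. □

### 5.2 Routing

Let $\Sigma$ be an alphabet of size $Q$, and let $h$ be a positive integer, the *depth*. A *token* is a word $a\in\Sigma^h$. A *cell of level $l$*, for $0\le l\le h$, is a pair $(\alpha,\omega)\in\Sigma^{h-l}\times\Sigma^l$. Given $v:\Sigma^h\to\Sigma^h$, token $a$ *occupies* $(\alpha,\omega)$ if $\alpha$ is a prefix of $a$ and $\omega$ is a prefix of $v(a)$. We call $v$ a *routing* if every cell has exactly one occupant.

Tokens will become boxes. Each token occupies $h$ cells of positive level, and we now show that it can fit the noise in nearly all of them.

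**Lemma 5.2** *Suppose the cells of positive level carry independent copies of a random score vector $(G_1,\dots,G_M)$. Let $\nu$ be the law of the least index maximizing $G_c$. Give the tokens independent colors with law $\nu$, independently of the scores. Then there is a random routing such that, in every cell of positive level, the expected score of the occupant's color is at least*
$$\mathbb E\max_cG_c-\left(\frac MQ\right)^{1/4}\left(\mathbb E\big(\max_cG_c-\min_cG_c\big)^2\right)^{1/2}.$$

**Proof:** Say that a cell *requests* its least maximizing color. We define $v$ one letter at a time. Let $\alpha\in\Sigma^{h-l}$ and $\omega\in\Sigma^{l-1}$. Send the occupants of the $Q$ cells $(\alpha i,\omega)$ bijectively to the $Q$ cells $(\alpha,\omega j)$, choosing uniformly among the bijections that satisfy the most requests. If $a$ is sent to $(\alpha,\omega j)$, the $l$th letter of $v(a)$ is $j$. This produces a routing.

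The color occupying a cell with first word $\alpha$ depends only on colors, scores and choices attached to tokens and first words that have $\alpha$ as a prefix. So at each step the $Q$ incoming colors and the $Q$ requests are all independent.

Suppose inductively that the incoming colors have law $\nu$. If $N_c$ tokens have color $c$ and $N'_c$ cells request it, the expected number of unsatisfied requests is
$$\tfrac12\sum_c\mathbb E|N_c-N'_c|\le\tfrac12\sum_c\sqrt{2Q\nu(c)}\le\sqrt{MQ}.$$
By symmetry among the $Q$ receiving cells, each receives a color with law $\nu$, which continues the induction, and each is unsatisfied with probability at most $\sqrt{M/Q}$. The Cauchy–Schwarz inequality gives the result. □

### 5.3 An example in three dimensions

We first make the nearest-neighbor rule report the occupants of cells. Let $Q=2^{19}$, $\Sigma=\{0,\dots,Q-1\}$ and $\rho=1/(8Q)$. For a word $w$, put $\phi(w)=\sum_iw_i\rho^i$. Summing a geometric series shows that, for words of length at least $p$,
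$$|\phi(w)-\phi(w')|\ \begin{cases}\le\rho^p/8&\text{if their first $p$ letters agree,}\\ \ge7\rho^p/8&\text{otherwise.}\end{cases}\tag{3}$$

Let $Y_h\subseteq\mathbb R^3$ consist of the $hQ^h$ points
$$\xi(\alpha,\omega)=\left(\phi(\alpha),\ \tfrac14\rho^{|\alpha|}+\rho^h\phi(\omega),\ \tfrac14\rho^{|\alpha|}-\rho^h\phi(\omega)\right),$$
one for each cell of depth $h$ and positive level. Given a routing $v$ of depth $d\le h$, place token $a$ at
$$\tau(a)=\left(\phi(a),\ \rho^h\phi(v(a)),\ -\rho^h\phi(v(a))\right).$$
All these points have norm at most $1/2$. Distinct tokens, and likewise distinct points of $Y_h$, are at least $\rho^{2h}/2$ apart. This follows from (3), except for points with different $|\alpha|$, where we compare the averages of the last two coordinates.

Put $p=\min(|\alpha|,d)$. The *truncation* of $\xi(\alpha,\omega)$ is the depth-$d$ cell formed by the first $p$ letters of $\alpha$ and the first $d-p$ letters of $\omega$.

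**Lemma 5.3** *Each point of $Y_h$ is nearer to the occupant of its truncation than to any other token, by at least $\rho^{2h}/2$.*

**Proof:** We have
$$\|\xi(\alpha,\omega)-\tau(a)\|=\max\left\{|\phi(\alpha)-\phi(a)|,\ \tfrac14\rho^{|\alpha|}+\rho^h|\phi(\omega)-\phi(v(a))|\right\}.$$
By (3), this is at most $3\rho^p/8$ if $a$ agrees with $\alpha$ in its first $p$ letters, and at least $7\rho^p/8$ otherwise. If $p=d$, only the occupant agrees. If $p<d$, then $p=|\alpha|$, and the second term is the maximum for every agreeing token. By (3), that term is smaller for the occupant than for any other agreeing token, by at least $\frac34\rho^{h+d-p}$. □

To obtain one distribution that works at every large sample size, we nest copies of these configurations along two interleaved sequences of scales.

**Theorem 5.4** *For every $n\ge3$ and $\lambda>0$, there is a distribution $P$, with $y$ independent of $x$, such that almost surely*
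$$\liminf_{m\to\infty}\mathrm{er}_P(f_m)>L^*.$$
*If $\lambda\ge1$, the difference is at least $c_2/\lambda$, where $c_2>0$ is an absolute constant.*

**Proof:** *The distribution.* Suppose first that $n=3$. Put $h_k=2^k$, $\sigma_1=\sigma_2=1/20$ and $\sigma_{k+2}=\sigma_k\rho^{2h_k}/40$. Let the $\xi_k$ be independent and uniform on $Y_{h_k}$. With probability $1/2$ each, let $x$ be
$$\left(\tfrac14,\tfrac12,\tfrac12\right)+\sum_{k\text{ odd}}\sigma_k\xi_k\qquad\text{or}\qquad\left(\tfrac34,\tfrac12,\tfrac12\right)+\sum_{k\text{ even}}\sigma_k\xi_k.$$
Define $\eta$ by $1-2\eta=\Delta=1/(512\sqrt{Qs})$, where the constant $s\ge1$ is chosen below.

In the series containing index $k$, the terms from $k$ onwards sum to a vector of norm at most $\sigma_k$. Call a possible value of the preceding partial sum, including the constant term, a *$k$-center*. Two $k$-centers that first differ at index $i$ are at distance at least
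$$\sigma_i\rho^{2h_i}/2-2\sigma_{i+2}=18\sigma_{i+2}\ge18\sigma_k.$$
The $k$-centers are equally likely, and their number $A_k$ satisfies $\log_QA_k=(1/3+o(1))h_k$.

Given a large $m$, choose $k$ with $0.6h_k\le\log_Qm<1.2h_k$. Then choose the integer $d$ with
$$s\le w:=\frac{m}{2A_kh_kQ^d}<Qs.$$
For all large $m$ we have $h_k/4\le d\le h_k$.

*The scores.* Take a sample of Poisson size with mean $m$. Attach a copy of the depth-$d$ cells to each $k$-center. Assign each example having that center to the truncation of its $\xi_k$. The cells of positive level receive independent Poisson numbers of examples, each with mean $w$. There are $H=dA_kQ^d\ge m/(8w)$ such cells.

We use two colors. The positive color scores the sum $G$ of the labels in the cell, and the negative color scores 0. The centered variable $G'=G+\Delta w$ has second moment $w$ and fourth moment $3w^2+w\le4w^2$. Hölder's inequality gives $\mathbb E|G'|\ge\sqrt w/2$. Since $\Delta\sqrt w\le1/8$,
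$$\mathbb E\max(G,0)\ge\sqrt w/4-\Delta w\ge\sqrt w/8,\qquad\mathbb EG^2\le2w.$$
Apply Lemma 5.2 at each center. The expected score in each cell is at least
$$\sqrt w/8-(2/Q)^{1/4}\sqrt{2w}=\sqrt w/16.$$

*The candidate.* Let $\gamma=\sigma_{k+2}$, and define $\tau$ with $h=h_k$. For each $k$-center $o$ and each of its tokens $a$, take the open cube of radius $\gamma$ about $o+\sigma_k\tau(a)$, labeled by the token's color. Add two more cubes of this radius: a negative one about the constant term of the other series, and a positive one about $(\frac12,\frac12,\frac12)$. All the cubes are disjoint.

A point $x$ with center $o$ is within $\gamma$ of $o+\sigma_k\xi_k$. By Lemma 5.3, it is nearer to the occupant of its cell than to any other token at $o$, by at least $18\gamma$. The occupant is within $2\sigma_k$ of $x$. Tokens at other centers are at least $16\sigma_k$ away, and the centers of the two extra cubes are at least $1/5$ away. So $|f(x)|\ge\gamma$, and the sign of $f(x)$ is the occupant's color. On points from the other series, $f\le-\gamma$.

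We may take $B=A_kQ^d+2$ and $K_j=2B$. Both $\ln B$ and $\ln(1/\gamma)$ are $O(h_k)=O(d)$, with absolute constants. So $C\le c_1H$ for all large $m$, where $c_1\ge1$ is absolute.

If $n>3$, set the other coordinates of $x$ to $1/2$, extend each box by $(0,1)$ in those dimensions, and take $K_j=1$ there. This adds only $o(H)$ to $C$, so $c_1$ can be chosen independently of $n$.

*The profit.* Now fix $s=(32c_1\max(\lambda,1))^2$, so that $\lambda c_1\le\sqrt w/32$. Examples in cells of level 0, or from the other series, are classified by a function chosen independently of the sample. Their expected contribution to (2) is at least $-\Delta m$. Therefore
$$mV_m\ge H\left(\frac{\sqrt w}{16}-\lambda c_1\right)-\Delta m\ge\frac{m}{256\sqrt w}-\Delta m\ge\Delta m$$
for all large $m$.

Since $\ln(1+u)\le u$ and $\eta<1/2$, we have $\Phi_\eta(\beta)\le\beta(\cosh t-1)$. Lemma 5.1 gives
$$\liminf_{m\to\infty}\mathrm{er}_P(f_m)\ge L^*+\frac{t\Delta^2}{\cosh t-1}.$$
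If $\lambda\ge1$, then $\cosh t-1\le t^2$, so the last term is at least $\lambda\Delta^2=c_2/\lambda$. □

With Theorems 4.1 and 4.3, this shows that for $\lambda\ge1$ the worst limiting excess error is 0 when $n\le2$ and of order $1/\lambda$ for each $n\ge3$. The constant $c_2$ obtained here is very small.

### 5.4 A sharp noise threshold

In high dimension, almost none of the penalty need be wasted.

**Theorem 5.5** *Let $\lambda>0$, $\eta_\lambda<\eta<1/2$ and $\epsilon>0$. For every sufficiently large $n$, there is a distribution $P$, with $y$ independent of $x$ and $L^*=\eta$, such that almost surely*
$$\limsup_{m\to\infty}\mathrm{er}_P(f_m)\ge\eta+(1-2\eta)\,\frac{\eta-\eta_\lambda}{1-2\eta_\lambda}-\epsilon.$$

**Proof:** Write $\Phi=\Phi_\eta$. This function is strictly concave, and differentiation shows that its maximum is at $\beta^*=(\eta-\eta_\lambda)/(1-2\eta_\lambda)$. By Lemma 5.1, it suffices to construct, for each $\theta>0$, a distribution with
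$$\limsup_{m\to\infty}tV_m\ge\Phi(\beta^*)-3\theta.$$
Choose integers $0<u<q$ such that $\beta=u/q$ satisfies $\Phi(\beta)\ge\Phi(\beta^*)-\theta$.

*One cell.* Let $\mathrm{kl}$ denote binary relative entropy, and put
$$p_\pm=\frac{\beta e^{\pm t}}{1-\beta+\beta e^{\pm t}},\qquad\Gamma=\eta p_+-(1-\eta)p_-,$$
$$R=\eta\,\mathrm{kl}(p_+\|\beta)+(1-\eta)\,\mathrm{kl}(p_-\|\beta).$$
Since $\mathrm{kl}(p_\pm\|\beta)=\pm tp_\pm-\ln(1-\beta+\beta e^{\pm t})$, we have $t\Gamma-R=\Phi(\beta)$.

For a large integer $s$, let $M=\lceil e^{s(R+\theta)}\rceil$. Let $\ell$ be the least even integer with $Q:=\binom{\ell}{\ell/2}\ge sM$. As $s\to\infty$, we have $\ell\ln2=s(R+\theta+o(1))$.

Consider a cell containing a Poisson number $N$ of examples, with mean $s$. Suppose that each of $M$ colors *marks* each example independently with probability $\beta$. Let $G_c$ be the sum of the labels marked by color $c$.

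With probability tending to 1, the numbers $N_+$ and $N_-$ of positive and negative labels are within $s^{2/3}$ of their means. Given such labels, Stirling's formula shows that a color marks exactly $\lfloor p_+N_+\rfloor$ positive and $\lfloor p_-N_-\rfloor$ negative examples with probability $e^{-s(R+o(1))}$. The colors are conditionally independent, so with probability tending to 1 some color does so.

Both $|G_c|$ and $\max G_c-\min G_c$ are at most $N$, and $\mathbb EN^2=s^2+s$. Hence $\mathbb E\max G_c\ge s(\Gamma-o(1))$. As $M/Q\le1/s$, the expected score $\mu$ guaranteed by Lemma 5.2 is also at least $s(\Gamma-o(1))$. We now fix $s$ so large that $Q\ge6$ and
$$t\mu-(1+1/s)\,\ell\ln2\ge s(\Phi(\beta)-2\theta).\tag{4}$$

*One scale.* Let $\Sigma$ be the set of $Q$ vectors in $\{0,1\}^\ell$ with exactly $\ell/2$ ones. For a word $w$ of length at most $h$, put $\psi(w)=\sum_i2^{h-i}w_i\in\mathbb Z^\ell$. This map is injective: the coordinate sum determines $|w|$, and the binary expansions determine the letters. If $|w'|=h$, then
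$$\psi(w)\le\psi(w')\text{ coordinatewise}\iff w\text{ is a prefix of }w'.\tag{5}$$
For the forward implication, divide by $2^{h-|w|}$ and round down. The resulting vectors are comparable and have equal coordinate sums, so they are equal. The converse is immediate.

Let $n=(s+1)\ell+M+1$. Split the first $n-1$ coordinates into blocks $0,1,\dots,s$ of size $\ell$, and $M$ color coordinates. Take any $i\in\{\pm1,\dots,\pm s\}$, any depth-$h$ cell $(\alpha,\omega)$ of positive level, and any $\zeta\in\{0,\dots,q-1\}^M$. Form the integer point that has

- $\psi(\alpha)$ in block 0;
- $\operatorname{sgn}(i)\,\psi(\omega)$ in block $|i|$, and zero in the remaining blocks;
- $\zeta$ in the color coordinates.

These points are distinct. Let $Y'_h$ be the set of them.

Given one coloring of the tokens and $2s$ routings $v_i$, associate with each token $a$, of color $c$, the integer box whose ranges are

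- $[0,\psi(a)]$ in block 0;
- $[-\psi(v_{-i}(a)),\ \psi(v_i(a))]$ in block $i$, for $1\le i\le s$;
- $[0,u-1]$ in color coordinate $c$, and $[0,q-1]$ in the other color coordinates.

By (5), this box contains the point indexed by $(i,\alpha,\omega,\zeta)$ exactly when $a$ occupies $(\alpha,\omega)$ under $v_i$ and $\zeta_c<u$. Say that $c$ marks the point when $\zeta_c<u$. In every cell, the union of the boxes then covers precisely the points marked by the occupant's color.

*All scales.* Put $h_k=(q+k)!$, $b_k=2^{h_k+2}$ and $D_k=b_1\cdots b_k$. Let the $\xi_k$ be independent and uniform on $Y'_{h_k}$, and define $x$ by the mixed-radix expansions
$$x_j=\sum_{k\ge1}\frac{\xi_{k,j}+b_k/2}{D_k}\quad(j<n),\qquad x_n=0.$$
Since $|\xi_{k,j}|\le b_k/4-1$, the fractional part of $D_kx_j$ lies in $[1/4,3/4]$ for all $k$ and all $j<n$.

Fix $k$. For each of the $A_k$ equally likely values of $(\xi_1,\dots,\xi_{k-1})$, take one set of tokens and $2s$ copies of the cells, all of depth $h_k$. There are $B'=A_kQ^{h_k}$ tokens and $H=2sh_kB'$ cells of positive level. Put $m=sH$. A Poisson sample with mean size $m$ fills the cells independently, with exactly the law considered above. Color each set of tokens once, and apply Lemma 5.2 to each of its $2s$ copies of the cells. The expected total score is at least $\mu H$.

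Given the first $k-1$ digits, each integer box specifies a block of grid cubes of side $1/D_k$. Let $\gamma=1/(16D_k)$. As positive boxes take the interiors of these blocks, multiplied by $(0,2\gamma)$ in the last coordinate. Take a single negative box, $(0,1)^{n-1}\times(2\gamma,1)$.

Every possible $x$ is at distance $2\gamma$ from $S_-$. Its distance from $S_+$ is 0 if it is marked by its occupant's color, and at least $4\gamma$ otherwise. So $|f|\ge\gamma$, and by (2) the expected profit is at least $\mu H-\lambda C$.

It remains to bound $C$. We take $B=B'+1$, with $K_j=D_k$ in the blocks, $K_j=3q^{k-1}$ in the color coordinates, and $K_n=1$. As $k\to\infty$, we have $D_k=2^{(1+o(1))h_k}$, whereas $B'\ge6^{h_k}$. So the terms of $C$ involving $\gamma$ are $o(B')$, and
$$C=2B'h_k\big((s+1)\ell\ln2+o(1)\big)=H\big((1+1/s)\,\ell\ln2+o(1)\big).$$
By (4), $tV_m\ge\Phi(\beta)-2\theta-o(1)$ along these values of $m$, as required. Further dimensions can be added as in Theorem 5.4, at a cost of $o(H)$. □

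The excess error in Theorem 5.5 is largest when $\eta$ is midway between $\eta_\lambda$ and $1/2$. Since $1-2\eta_\lambda=\tanh(t/2)$, combining this with Theorem 4.1 gives the following.

**Corollary 5.6** *For $\lambda>0$, let $e_\lambda$ be the least number such that $\limsup\mathrm{er}_P(f_m)\le L^*+e_\lambda$ almost surely, for all $n$ and all $P$. Then*
$$\frac18\tanh\frac1{2\lambda}\le e_\lambda\le\frac1{8\lambda}.$$
*In particular, for the rule of Anthony and Ratsaby, $1/65<e_4\le1/32$.*

## 6 Conclusions and further work

Minimizing the Anthony–Ratsaby bound is universally consistent on the line and in the plane, and in no higher dimension. The noise threshold for consistency in all dimensions is $1/(1+e^{1/4})$. A larger constant in front of the penalty raises this threshold but never restores universal consistency. By the proof of Theorem 4.1, a weight $\lambda_m\to\infty$ with $\lambda_m=o(m/\ln m)$ does restore it, in line with the results for MDL in (Zhu and Srebro 2025).

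We have not determined $e_\lambda$ exactly: our bounds on $e_4$ differ by a factor of about 2. It would also be interesting to find the noise threshold in each fixed dimension, beginning with $n=3$.
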